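\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\restate}[2]{\bigskip\noindent\textbf{#1.} \textit{#2}\par\medskip\noindent\textbf{Proof:} }

\begin{document}

\begin{center}
\textbf{\Large Shaping Optimal Policies by Varying Discounts:\\[4pt]
One Marked State Is Easy, Two Are Undecidable}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Discount rates that vary with time and transitions have been proposed as a way to shape the optimal policy of a Markov Decision Process (MDP) while its rewards and dynamics stay fixed.
In the proposed scheme, transitions into a set of marked states share one time-varying rate, and all other transitions keep a base rate.
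We study the resulting design problem: can some schedule of rates make a given stationary policy optimal in a given finite stationary MDP?
If one state is marked and the rewards have one sign, or if all states are marked, a constant rate does as well as any schedule, and the problem is solvable in polynomial time.
With two marked states it is undecidable.
This holds for every base rate and every interval of allowed rates, however narrow, with two actions and a reward of $-1$ per step.
More precisely, making the policy optimal is $\Pi^0_1$-complete, making it optimal with a positive margin is $\Sigma^0_1$-complete, and making it the only optimal policy is $\Sigma^1_1$-complete.
Some policies can be made optimal only by using a rate that is not a computable number.
The difficulty persists at inverse-polynomial margins, where the problem is PSPACE-complete.
For effective horizon $H$ and small margin $\varepsilon$, the period that a schedule needs in the worst case is $\exp(\Theta(H \ln^2(1/\varepsilon)))$.
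Finally, if the goal is only to avoid certain actions, the problem is undecidable even with one marked state or with a single rate shared by all states.

\vspace{0.5cm}
\noindent{\it Key words}: Markov Decision Processes, varying discounting, policy shaping, undecidability, computational complexity
\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL), an agent seeks a policy that maximizes its expected discounted return in a Markov Decision Process (MDP).
The designer of a task often faces the inverse question.
The desired behavior is known, and the task must be adjusted so that this behavior becomes optimal.
When the dynamics cannot be changed, the designer can adjust either the rewards or the discount rates.

\subsection{Reward Design}

The first option is well understood.
Ng and Russell \cite{NR} show that the rewards under which a given policy is optimal are described by linear inequalities.
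Requiring the policy to beat every other action by a margin keeps the problem convex (Ma et al.\ \cite{Ma}).
For a stationary MDP and a stationary target, nothing is gained by letting the reward vary with time in a compact convex set, because a limit of its time averages satisfies the same inequalities.

\subsection{Discount Shaping}

Chen and Allen \cite{CA} propose the second option within their framework of Non-stationary and Varying-discounting MDPs (NVMDPs), where the rate $\gamma_{t+1}(s,a,s')$ depends on the time and the transition.
All configurations in their experiments have the form
\begin{equation}\label{eq:scheme}
\gamma_{t+1}(s,a,s') = \begin{cases} \beta_{t+1} & s' \in D \\ \gamma & s' \notin D \end{cases} \ .
\end{equation}
There, $D$ consists of two cells of a gridworld, $\gamma = 0.999$, and $\beta_t \in [0.999, 1.05]$.
We call $D$ the set of \textbf{marked states} and $\beta = (\beta_1, \beta_2, \ldots)$ the \textbf{schedule}.

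The schedules in \cite{CA} are chosen by hand.
To use the scheme as a design method, one needs to know when a suitable schedule exists, how to find it, and whether it has to vary with time.
We answer these questions.
The answers change completely between one marked state and two.

\subsection{Our Contributions}

Table \ref{tbl:summary} collects the complexity results.
\textbf{All proofs are given in Appendix \ref{sec:proofs}.}

\begin{itemize}
\item[$\square$] If one state is marked and the rewards have one sign, or if all states are marked, the best margin is attained by a constant schedule (Theorem \ref{thm:rigid}).

\item[$\square$] With two marked states, the optimality of a single stationary policy can force the schedule to carry out an arbitrary computation (Lemmas \ref{lem:window}--\ref{lem:clause}).
This yields our main result, which gives the exact degree of undecidability under three notions of optimality (Theorem \ref{thm:main}).

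\item[$\square$] For a prescribed margin, we give an algorithm, prove matching bounds on the logarithm of the required period, and establish PSPACE-completeness (Section \ref{sec:margin}).

\item[$\square$] If the designer only forbids certain actions, the two easy cases become undecidable as well (Theorem \ref{thm:avoid}).
\end{itemize}

\begin{table}[htbp]
\centering\small
\begin{tabular}{lccc}
\toprule
\textbf{Goal of the schedule} & \textbf{One marked} & \textbf{All marked} & \textbf{Two marked} \\
\midrule
target optimal & P & P & $\Pi^0_1$-complete \\
some positive margin & P & P & $\Sigma^0_1$-complete \\
margin $\varepsilon$ versus not optimal & P & P & PSPACE-complete \\
target uniquely optimal & not treated & not treated & $\Sigma^1_1$-complete \\
forbidden actions avoided & undecidable & undecidable & undecidable \\
\bottomrule
\end{tabular}
\caption{Complexity of discount shaping. With one marked state, the rewards are assumed to have one sign.}\label{tbl:summary}
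\end{table}

Here $\Sigma^0_1$ is the class of the halting problem, and $\Pi^0_1$ is the class of its complement.
The class $\Sigma^1_1$ allows an existential quantifier over infinite sequences in front of an arithmetical condition.
Its complete problems lie beyond the whole arithmetical hierarchy \cite{Rogers}.

\section{The Discount Shaping Problem}

Transition-based discounting is developed for RL by White \cite{White}, and Pitis \cite{Pitis} and Bowling et al.\ \cite{Bowling} derive it from axioms on preferences.
Moghimi et al.\ \cite{Moghimi} combine general time-dependent discounting with risk-sensitive objectives.
These works do not ask how to choose time-varying rates for a given target.

On the design side, Rakhsha et al.\ \cite{Rakhsha} force a target policy by changing rewards or transitions, and Banihashem et al.\ \cite{Bani} prove NP-hardness for reward design with forbidden actions.
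Junges et al.\ \cite{Junges} show that constant parameters shared by several transitions lead to problems that are complete for the existential theory of the reals.
Balaji et al.\ \cite{Balaji} prove that finding an optimal first action is EXPTIME-complete when the horizon is written in binary.
All of these problems are decidable.

The closest undecidability results that we know concern probabilistic automata and unobservable MDPs (Madani et al.\ \cite{Madani}).
There, each input letter selects a whole transition matrix.
In Equation \eqref{eq:scheme} with $|D| = 2$, the input only multiplies two columns of one fixed matrix by a common number, which may be confined to an arbitrarily narrow interval.

\subsection{Fundamentals}

An \textbf{instance} consists of a finite stationary MDP with states $S$, transitions $p(s'|s,a)$ and rewards $r(s,a) \in [-1,1]$, a set $D \subseteq S$, a base rate $\gamma \in (0,1)$, a \textbf{band} $I = [\beta^-, \beta^+]$ with $0 < \beta^- < \beta^+$, and a deterministic stationary \textbf{target} $\pi$.
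All numbers are rational.
Action sets may depend on the state, and some state has at least two actions.
Schedules take values in $I$, and each one defines an NVMDP by Equation \eqref{eq:scheme}.

Write $\gamma_t(s)$ for the rate applied on entering $s$ at time $t$, and put $\Gamma_{t,i} = \prod_{j=t+1}^{i} \gamma_j(s_j)$.
The values $V^\pi_t(s)$ and $Q^\pi_t(s,a)$ are the expectations of $\sum_{i \ge t} \Gamma_{t,i}\, r(s_i,a_i)$ given $s_t = s$, or given $(s_t,a_t) = (s,a)$, when $\pi$ is followed.
Rates above 1 are allowed, subject to Assumption 2.3 of \cite{CA}:

\begin{assumption}\label{asm:sum}
The instance includes a number $\Gamma_B$ such that, under the constant schedule $\beta^+$, every possible trajectory satisfies $\sum_{i \ge t} \Gamma_{t,i} \le \Gamma_B$.
\end{assumption}

With the \textbf{entry cost} $C_t(s) = -\gamma_t(s) V^\pi_t(s)$, the values satisfy
\begin{equation}\label{eq:rec}
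V^\pi_t(s) = Q^\pi_t(s,\pi(s)) \ , \qquad Q^\pi_t(s,a) = r(s,a) - \sum_{s'} p(s'|s,a)\, C_{t+1}(s') \ .
\end{equation}
For $a \ne \pi(s)$, define the \textbf{gap} $g_t(s,a) = V^\pi_t(s) - Q^\pi_t(s,a)$.
The \textbf{margin} of a schedule and the best margin are
\begin{equation*}
\mu(\beta) = \inf_{t \ge 0,\ s,\ a \ne \pi(s)} g_t(s,a) \ , \qquad \mu^* = \sup_\beta \mu(\beta) \ .
\end{equation*}
As in \cite{CA}, policies may depend on time, and a policy is optimal if it attains the optimal value at every time and state.

\begin{lemma}\label{lem:basic}
(1) Under every schedule, $\sum_{i \ge k} \Gamma_{t,t+i} \le \Gamma_B e^{-k/\Gamma_B}$, and Equation \eqref{eq:rec} has a unique bounded solution. \\
(2) The target is optimal if and only if all gaps are non-negative. It is the only optimal policy if and only if all gaps are positive. \\
(3) Some schedule attains $\mu^*$.
\end{lemma}

Hence the target can be made optimal exactly when $\mu^* \ge 0$.

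\subsection{Special Cases: One Marked State and All States Marked}

\begin{theorem}\label{thm:rigid}
Suppose that (a) $|D| = 1$ and the rewards are all non-positive or all non-negative, or (b) $D = S$.
Then a constant schedule attains $\mu^*$.
For rational $\varepsilon$, both $\mu^* \ge \varepsilon$ and $\mu^* > \varepsilon$ can be decided in polynomial time.
\end{theorem}

Case (b) says that discounting which depends on time alone never produces a new stationary optimal policy.
In both cases, a change of variables makes the successful schedules a convex, shift-invariant set.
Akshay et al.\ \cite{Akshay} use a fixed-point argument of this kind for safety objectives on state distributions.

\section{Shaping with Two Marked States}\label{sec:two}

Fix any base rate $\gamma$ and any band $I$, and put
\begin{equation*}
\Delta = \beta^+ - \beta^- \ , \qquad x_t = \frac{\beta_t - \beta^-}{\Delta} \in [0,1] \ , \qquad c_I = \max\Big\{1, \frac{1+\beta^-}{\Delta}\Big\}^2 \ .
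\end{equation*}
An instance is \textbf{simple} if it has two marked states and at most two actions per state, its reward is $-1$ at every step until an absorbing goal of reward $0$ is reached, and it has no cycles except at the goal.
Assumption \ref{asm:sum} then holds with $\Gamma_B = \max\{1, \beta^+/\gamma\}^2/(1-\gamma)$.

\subsection{Window Forms}

A trajectory that passes through both marked states is discounted by a product of two entries of the schedule.
This one product is the only nonlinearity that we use.
A \textbf{window form} of lag $L \ge 1$ and length $J$ is an expression
\begin{equation*}
F_t = c + \sum_{j=0}^{J} \big( c_j\, x_{t+j} + c'_j\, x_{t+j}\, x_{t+j+L} \big)
\end{equation*}
with rational coefficients that do not depend on $t$.
We write $\|F\|$ for the sum of the absolute values of the coefficients, and likewise for affine functions.

\begin{lemma}\label{lem:window}
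Given window forms $F^1, \ldots, F^m$ of lag $L$ and length $J$ with $\|F^i\| \le B$, one can construct in polynomial time a simple instance whose gaps at time $t - 1$ are exactly $F^1_t/Z, \ldots, F^m_t/Z$ for every $t \ge 1$, where
\begin{equation*}
Z = c_I\, B\, (J+L+1)^2\, \gamma^{-(J+L)} \ .
\end{equation*}
\end{lemma}

For example, $F_t = x_t + x_{t+1} - 2x_t x_{t+1} - 3/4$ is at most $-1/4$ on constant sequences and equals $1/4$ on $0,1,0,1,\ldots$.
The corresponding target is suboptimal under every constant rate, yet it is the only optimal policy when the rate alternates.

All time steps are relevant even for an agent that starts at time 0, if we add a start state that stays in place with probability $1/2$ and otherwise moves to a uniformly random state.
This changes no gap, and it makes every state reachable at every time $t \ge 1$.

\subsection{Treatment of Time}

The MDP and the target are stationary, so the same inequalities are imposed at every time step.
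To store a computation, the schedule must instead be divided into blocks, with constraints that apply only at the start of a block.
We first describe the computations to be stored.

A \textbf{program} with $n$ registers is a finite list of rational affine functions $A(\xi, \xi')$, where
\begin{equation*}
\xi = (\lambda_i,\ w_i,\ \lambda_i w_i)_{1 \le i \le n} \ .
\end{equation*}
A \textbf{run} is an infinite sequence of non-negative vectors $(\lambda^k, w^k)$, $k \ge 0$, with $A(\xi^k, \xi^{k+1}) \ge 0$ for all $A$ and $k$.
It is \textit{strict} if all these values are positive, and has \textit{margin} $\delta$ if all are at least $\delta$.
It is \textit{normalized} if all its entries lie in $[0,1]$.

\begin{lemma}\label{lem:sync}
Consider a program with $n$ registers and $\|A\| \le B$ for all $A$, where $B \ge 1$, and put $L = n+2$.
One can construct in polynomial time a simple instance with the following properties. \\
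(1) If a schedule makes the target optimal, then for some $t_0$,
\begin{equation*}
\lambda^k_i = 50\, x_{t_0 + 2Lk + 1 + i} \ , \qquad w^k_i = 50\, (1 - x_{t_0 + 2Lk + L + 1 + i})
\end{equation*}
is a run. The run is strict if the target is the only optimal policy. \\
(2) Every normalized run gives a schedule that makes the target optimal.
If the run is strict, the target is the only optimal policy.
If the run has margin $\delta \le 1$, the schedule has margin $\Omega\big(\delta\, \gamma^{5L} / (c_I B L^2)\big)$, with an absolute constant.
\end{lemma}

In the proof, one inequality forces the schedule to oscillate between the two ends of the band, which provides a clock.
The registers are stored as small displacements from these ends.
A quadratic term switches the constraints off between the ticks of the clock.
At a tick, this term can be made zero but never positive, so the constraints of the program are enforced with no error.

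The products in a program can express disjunctions.
Let $\Phi(z,z')$ be a formula built with ``and'' and ``or'' from rational affine inequalities, such that $\Phi(z,z')$ implies $z \in [0,1]^d$.
We call $\Phi$ \textit{weak} if all its inequalities are non-strict, and \textit{strict} if all are strict.
A \textbf{path} of $\Phi$ is an infinite sequence with $\Phi(z^k, z^{k+1})$ for all $k \ge 0$.

\begin{lemma}\label{lem:clause}
From a weak (respectively, strict) formula $\Phi$, one can compute a program such that the coordinates $\lambda_1, \ldots, \lambda_d$ of every run (respectively, strict run) form a path of $\Phi$.
Every path arises in this way from a normalized run (respectively, normalized strict run), which is periodic if the path is.
\end{lemma}

\subsection{Undecidability}

\begin{theorem}\label{thm:main}
For every fixed base rate and band, the following hold, even when only simple instances are considered. \\
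(1) Deciding whether some schedule makes the target optimal is $\Pi^0_1$-complete.
In some instance such schedules exist, but each of them contains a rate that is not a computable real number. \\
(2) Deciding whether $\mu^* > 0$ is $\Sigma^0_1$-complete.
This condition holds exactly when a periodic schedule makes the target the only optimal policy, and no computable function of the instance bounds the least such period. \\
(3) Deciding whether some schedule makes the target the only optimal policy is $\Sigma^1_1$-complete.
In some instance such schedules exist, but none of them is hyperarithmetical.
\end{theorem}

A schedule is identified here with a table of rational approximations to its entries.
In particular, no successful schedule for the instance in part (3) can be computed even with an oracle for the halting problem.
The theorem applies to the values $\gamma = 0.999$ and $I = [0.999, 1.02]$ used in \cite{CA}, and equally to bands that lie below 1.

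Given the three lemmas, the proof adapts known ways of simulating machines.
Part (1) uses the encoding of tapes by real numbers of Koiran et al.\ \cite{Koiran}, which Blondel et al.\ \cite{Blondel} combine with the immortality problem.
Parts (2) and (3) simulate counters with strict inequalities, as Henzinger and Raskin \cite{HR} do for hybrid systems.
Part (3) also uses the link between unbounded nondeterminism and well-foundedness (Apt and Plotkin \cite{Apt}).

\section{Shaping with a Prescribed Margin}\label{sec:margin}

An agent that learns from noisy rewards cannot detect arbitrarily small gaps.
A designer will therefore ask for a definite margin and accept a small loss in it.
This version of the problem is decidable.

\begin{theorem}\label{thm:upper}
For every instance and every rational $\varepsilon \in (0, 1/2]$, one can compute $\mu^*$ to within $\varepsilon/2$, together with a periodic schedule of margin at least $\mu^* - \varepsilon$ and period at most
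\begin{equation*}
\exp\big( O( \Gamma_B \ln^2 (\Gamma_B/\varepsilon) ) \big) \ .
\end{equation*}
The implied constant depends only on an upper bound for $\beta^+/\beta^-$.
\end{theorem}

The bound does not involve the number of states or of marked states.
Two marked states already attain it.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0$ with the following property.
Let $\gamma \in [1/2, 1)$ and $H = 1/(1-\gamma)$, let $I \subseteq [1/2, 2]$ have width at least $1/H$, and let $0 < \varepsilon \le H^{-c_0}$.
Then there is a simple instance with $\Gamma_B \le 16H$ and $\mu^* \ge \varepsilon$, in which every eventually periodic schedule that makes the target optimal has period at least
\begin{equation*}
\exp\big( H \ln^2(1/\varepsilon) / 2000 \big) \ .
\end{equation*}
\end{theorem}

Thus, in this range, keeping half of an attainable margin $\varepsilon$ requires a period of $\exp(\Theta(H \ln^2(1/\varepsilon)))$ in the worst case.
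This is the number of time indices that a periodic table of rates must hold, although the target itself does not depend on time.

\begin{theorem}\label{thm:pspace}
With $\Gamma_B$ and $1/\varepsilon$ given as integers in unary, distinguishing $\mu^* \ge \varepsilon$ from $\mu^* < 0$ is PSPACE-complete, even for simple instances.
\end{theorem}

\section{Shaping for Avoidance}

The experiments in \cite{CA} aim at avoidance and do not prescribe a whole policy.
To model such goals, we replace the target by a set of forbidden state-action pairs.
The freedom to choose among the remaining actions destroys the convexity behind Theorem \ref{thm:rigid}.

\begin{theorem}\label{thm:avoid}
Deciding whether some schedule admits an optimal policy that never uses a forbidden action is $\Pi^0_1$-hard.
With a reward of $-1$ per step until an absorbing goal, this holds for $|D| = 1$ with any fixed base rate and band, and for $D = S$ with any fixed band below 1.
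\end{theorem}

For $|D| = 2$, the same conclusion follows from Theorem \ref{thm:main} by forbidding every action that the target does not use.

\section{Conclusions and Future Work}

Discount shaping behaves very differently from reward design.
With one marked state and rewards of one sign, or with a rate common to all states, time variation does not help a stationary target, and the best constant rate is easy to find.
Once two states share a time-varying rate, time variation can be essential, and no algorithm decides whether it succeeds.
Prescribing a margin restores decidability, at the cost of periods that are exponential in the effective horizon.

Our hard instances are constructed for the purpose and have stochastic transitions.
We do not know whether the results extend to deterministic MDPs.
We also leave open the case of one marked state with rewards of both signs, and the two untreated entries of Table \ref{tbl:summary}.
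For those entries, constant schedules do not suffice, since positive gaps may tend to zero.

\begin{thebibliography}{99}\small
\bibitem{Akshay} S. Akshay, B. Genest, and N. Vyas. Distribution-based objectives for Markov decision processes. \textit{LICS}, 2018.
\bibitem{Apt} K. R. Apt and G. D. Plotkin. Countable nondeterminism and random assignment. \textit{J. ACM} 33, 1986.
\bibitem{Balaji} N. Balaji, S. Kiefer, P. Novotn\'y, G. A. P\'erez, and M. Shirmohammadi. On the complexity of value iteration. \textit{ICALP}, 2019.
\bibitem{Bani} K. Banihashem, A. Singla, J. Gan, and G. Radanovic. Admissible policy teaching through reward design. \textit{AAAI}, 2022.
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy. \textit{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{Blondel} V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \textit{J. Comput. Syst. Sci.} 62, 2001.
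\bibitem{Bowling} M. Bowling, J. D. Martin, D. Abel, and W. Dabney. Settling the reward hypothesis. \textit{ICML}, 2023.
\bibitem{CA} Z. Chen and T. T. Allen. Non-stationary and varying-discounting Markov decision processes for reinforcement learning. arXiv:2511.17598, 2025.
\bibitem{HR} T. A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. \textit{HSCC}, 2000.
\bibitem{Hooper} P. K. Hooper. The undecidability of the Turing machine immortality problem. \textit{J. Symbolic Logic} 31, 1966.
\bibitem{Jeandel} E. Jeandel. On immortal configurations in Turing machines. \textit{CiE}, 2012.
\bibitem{Junges} S. Junges, J.-P. Katoen, G. A. P\'erez, and T. Winkler. The complexity of reachability in parametric Markov decision processes. \textit{J. Comput. Syst. Sci.} 119, 2021.
\bibitem{KO} J. Kari and N. Ollinger. Periodicity and immortality in reversible computing. \textit{MFCS}, 2008.
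\bibitem{Koiran} P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. \textit{Theoret. Comput. Sci.} 132, 1994.
\bibitem{Ma} Y. Ma, X. Zhang, W. Sun, and X. Zhu. Policy poisoning in batch reinforcement learning and control. \textit{NeurIPS}, 2019.
\bibitem{Madani} O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \textit{Artificial Intelligence} 147, 2003.
\bibitem{MR} A. R. Meyer and D. M. Ritchie. The complexity of loop programs. \textit{ACM National Conference}, 1967.
\bibitem{Minsky} M. L. Minsky. \textit{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Moghimi} M. Moghimi, A. Coache, and H. Ku. Decoupling time and risk: risk-sensitive reinforcement learning with general discounting. arXiv:2602.04131, 2026.
\bibitem{NR} A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. \textit{ICML}, 2000.
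\bibitem{Pitis} S. Pitis. Rethinking the discount factor in reinforcement learning: a decision theoretic approach. \textit{AAAI}, 2019.
\bibitem{Rakhsha} A. Rakhsha, G. Radanovic, R. Devidze, X. Zhu, and A. Singla. Policy teaching via environment poisoning: training-time adversarial attacks against reinforcement learning. \textit{ICML}, 2020.
\bibitem{Rogers} H. Rogers. \textit{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{White} M. White. Unifying task specification in reinforcement learning. \textit{ICML}, 2017.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proofs}\label{sec:proofs}

Each result is recalled in short form before its proof.

\restate{Lemma \ref{lem:basic}}{Tails decay exponentially, the gaps determine optimality, and $\mu^*$ is attained.}
Rates are largest under the schedule $\beta^+$, so Assumption \ref{asm:sum} holds under every schedule.
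Put $T_k = \sum_{i \ge k} \Gamma_{t,t+i}$.
The assumption at time $t+k$ gives $T_k \le \Gamma_B \Gamma_{t,t+k}$.
Hence $T_{k+1} = T_k - \Gamma_{t,t+k} \le (1 - 1/\Gamma_B) T_k$, which proves the tail bound.
Iterating Equation \eqref{eq:rec} $k$ times for a bounded solution leaves a remainder that tends to 0, so that solution is $V^\pi$.

The tail bound also justifies the telescoping sum in the performance difference identity (Lemma 4.2 of \cite{CA}).
With $g_i(s,\pi(s)) = 0$, it reads
\begin{equation*}
V^{\pi}_t(s) - V^{\pi'}_t(s) = \mathbb{E}^{\pi'} \Big[ \sum_{i \ge t} \Gamma_{t,i}\, g_i(s_i,a_i) \,\Big|\, s_t = s \Big] \ .
\end{equation*}
Thus $\pi$ is optimal if all gaps are non-negative.
If all are positive, a policy that differs from $\pi$ at $(t,s)$ is strictly worse there.
Conversely, deviating at a single $(t,s)$ improves on $\pi$ if the gap is negative, and preserves all values if the gap is zero.

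Finally, each gap is a uniform limit of polynomials in finitely many rates.
Therefore $\mu$ is upper semicontinuous on the compact space $I^{\mathbb N}$ and attains its supremum. $\blacksquare$

\restate{Theorem \ref{thm:rigid}}{In cases (a) and (b), a constant schedule attains $\mu^*$.}
Take a schedule of margin $\mu^*$.

(a) Let $D = \{m\}$.
The bounded vectors $V^\pi_t$, $Q^\pi_t$ and $C_t$ satisfy Equation \eqref{eq:rec}, the inequalities $g_t(s,a) \ge \mu^*$, and $-C_t(s) = \gamma V^\pi_t(s)$ for $s \ne m$.
Moreover, $-C_t(m)$ lies between $\beta^- V^\pi_t(m)$ and $\beta^+ V^\pi_t(m)$.
Since the sign of $V^\pi_t(m)$ is fixed, this is a pair of linear inequalities that does not depend on $t$.

Average all these relations over $t = 1, \ldots, T$, and let $T \to \infty$ along a subsequence on which the averages converge to $\bar V$, $\bar Q$ and $\bar C$.
The averages of $C_t$ and of $C_{t+1}$ have the same limit, so the limits satisfy the same relations.
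In particular, $-\bar C(m) = \bar\beta\, \bar V(m)$ for some $\bar\beta \in I$.
By Lemma \ref{lem:basic} (1), $\bar V$ and $\bar Q$ are the values under the constant schedule $\bar\beta$, whose margin is therefore at least $\mu^*$.

(b) Here Assumption \ref{asm:sum} gives $\beta^+ < 1$.
Let $c_k(s,a) \in [-2,2]$ be the expected reward $k$ steps after $s$ under $\pi$, minus the same quantity when the first action is $a$.
Then $g_t(s,a) = \sum_k c_k(s,a) \Gamma_{t,t+k}$.
Let $\mathcal K$ be the set of sequences $u$ such that $u_0 = 1$ and, for all $t$, $s$ and $a \ne \pi(s)$,
\begin{equation*}
\beta^- u_t \le u_{t+1} \le \beta^+ u_t \ , \qquad \sum_{k \ge 0} c_k(s,a)\, u_{t+k} \ge \mu^* u_t \ .
\end{equation*}
This set is convex and contains $(\Gamma_{0,t})_{t \ge 0}$.
It is compact in the product topology because $0 \le u_t \le (\beta^+)^t$.
The map $u \mapsto (u_{t+1}/u_1)_{t \ge 0}$ is continuous and sends $\mathcal K$ into itself.
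By the Schauder--Tychonoff theorem, it has a fixed point.
That point satisfies $u_t = u_1^t$ with $u_1 \in I$, so the constant schedule $u_1$ has margin at least $\mu^*$.

In both cases, Cramer's rule expresses each gap under a constant schedule as a ratio of polynomials in one variable.
These polynomials have degree at most $|S|$ and are computable in polynomial time, and the denominator does not vanish on $I$.
Whether finitely many univariate polynomial inequalities have a common solution is decidable in polynomial time by real root isolation \cite{BPR}. $\blacksquare$

\restate{Lemma \ref{lem:window}}{Window forms are realized as the gaps of a simple instance.}
We first create auxiliary states with one deterministic action each.
An unmarked state $o$ and a marked state $m_1$ both lead to the goal.
For a state $s$, put $s[0] = s$, and for $j \ge 1$ let $s[j]$ be an unmarked state that leads to $s[j-1]$.
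The second marked state $m_2$ leads to $m_1[L-1]$.
With $\Lambda = J+L$, we include $m_1[j]$ for $j \le \Lambda$ and $m_2[j]$ for $j \le J$.

Put $\kappa_j = \gamma + \cdots + \gamma^j$, with $\kappa_0 = 0$.
Equation \eqref{eq:rec} gives $C_t(s[j]) = \kappa_j + \gamma^j C_{t+j}(s)$.
The goal has entry cost 0, and
\begin{equation*}
\begin{aligned}
C_t(o) &= \gamma \ , \\
C_t(m_1[j]) &= \kappa_j + \gamma^j \beta_{t+j} \ , \\
C_t(m_2[j]) &= \kappa_j + \gamma^j \beta_{t+j} \big( 1 + \kappa_{L-1} + \gamma^{L-1} \beta_{t+j+L} \big) \ .
\end{aligned}
\end{equation*}
We solve these equations in turn for $1$, for $\beta_{t+j}$, and for $\beta_{t+j}\beta_{t+j+L}$.
Each becomes a linear combination of entry costs with coefficients independent of $t$.
Since $\kappa_j \le \gamma j$, the absolute values of the coefficients sum to at most $\gamma^{-1}$, $(1+j)\gamma^{-j}$ and $(1+j)(1+L)\gamma^{1-j-L}$, respectively.
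All three bounds are at most $(\Lambda+1)^2 \gamma^{-\Lambda}$.
Substituting $x_t = (\beta_t - \beta^-)/\Delta$ costs a factor of at most $c_I$.
Hence
\begin{equation*}
F^i_t = \sum_s c_{i,s}\, C_t(s) \ , \qquad \sum_s |c_{i,s}| \le Z \ .
\end{equation*}

For each $i$, add an unmarked state with two actions.
The target action leads to $s$ with probability $\max\{-c_{i,s}, 0\}/Z$, and the other action leads to $s$ with probability $\max\{c_{i,s}, 0\}/Z$.
Under both, the remaining probability goes to the goal.
By Equation \eqref{eq:rec}, the gap of this state at time $t-1$ is $F^i_t/Z$. $\blacksquare$

\restate{Lemma \ref{lem:sync}}{Successful schedules correspond to runs of a program.}
For every $t \ge 1$ and $1 \le i \le n$, define
\begin{equation*}
\lambda_i(t) = 50\, x_{t+1+i} \ , \qquad w_i(t) = 50\,(1 - x_{t+L+1+i}) \ ,
\end{equation*}
and let $\xi(t)$ be the corresponding vector.
Put $M = 2(2500B + 1)$ and
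\begin{equation*}
G_t = (1 - x_t)(2x_{t+L} - 1) + x_{t+1}(1 - 2x_{t+L+1}) \ .
\end{equation*}
We apply Lemma \ref{lem:window} to the forms
\begin{align}
& \tfrac{1}{10} - x_t x_{t+L} - (1-x_t)(1-x_{t+L}) \ , \label{eq:clock} \\
& A\big(\xi(t), \xi(t+2L)\big) + M G_t \qquad (\text{one for each } A) \ . \label{eq:gated}
\end{align}
Every product in these expressions has lag $L$.
They are window forms of length $J = 4L$ and norm $O(B)$, so $Z = O(c_I B L^2 \gamma^{-5L})$.

(1) Non-negativity of \eqref{eq:clock} is equivalent to $(2x_t - 1)(2x_{t+L} - 1) \le -4/5$.
Let $b_t = 1$ if $x_t > 1/2$, and $b_t = 0$ otherwise.
Then $b_{t+L} = 1 - b_t$, so $b$ has period $2L$ and takes both values infinitely often.
Choose $t_0$ with $b_{t_0} = 1$ and $b_{t_0+1} = 0$.
At every time $t = t_0 + 2Lk$, we have $x_{t+L} < 1/2 < x_{t+L+1}$, and hence $G_t \le 0$.
Therefore $A(\xi(t), \xi(t+2L))$ is at least the value of \eqref{eq:gated}.
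By Lemma \ref{lem:basic} (2), that value is non-negative, and it is positive if the target is the only optimal policy.

(2) Given a normalized run, let $(x_1, x_2, \ldots)$ be the concatenation over $k \ge 0$ of the following blocks of length $2L$:
\begin{equation*}
1,\quad 0,\quad \frac{\lambda^k_1}{50}, \ldots, \frac{\lambda^k_n}{50},\quad 0,\quad 1,\quad 1 - \frac{w^k_1}{50}, \ldots, 1 - \frac{w^k_n}{50} \ .
\end{equation*}
Every $x_t$ is within $1/50$ of $b_t$, and $b_{t+L} = 1 - b_t$.
Thus \eqref{eq:clock} is at least $1/10 - 2/50 > 1/20$.

At the first time of block $k$, we have $G_t = 0$ and $\xi(t) = \xi^k$, so \eqref{eq:gated} equals $A(\xi^k, \xi^{k+1})$.
At every other time, $b_t = 0$ or $b_{t+1} = 1$.
One term of $G_t$ is then at least $(49/50)(48/50)$, and the other is at least $-1/50$.
Hence $G_t \ge 1/2$.
Since $|A(\xi(t), \xi(t+2L))| \le 2500B$, the value of \eqref{eq:gated} is at least 1.
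All three claims follow, with margin at least $\delta/(20Z)$ in the last one. $\blacksquare$

\restate{Lemma \ref{lem:clause}}{Paths of a formula correspond to runs of a program.}
Write $\Phi$ as a conjunction of clauses.
Each clause asks that one of several affine functions $\ell_i(z,z')$ be non-negative (or positive, in the strict case).
Scale these functions so that $|\ell_i| \le 1/4$ on $[0,1]^{2d}$.
Store $z$ in $\lambda_1, \ldots, \lambda_d$, and give each $\ell_i$ of each clause a further register of its own.
For each clause, with sums taken over its registers, the program contains
\begin{equation*}
\ell_i(z,z') - \big(w_i - \tfrac12\big) \quad (\text{for each } i) \ , \qquad \sum_i \lambda_i \big(w_i - \tfrac12\big) \ , \qquad \sum_i \lambda_i - \tfrac12 \ .
\end{equation*}
If the last two are non-negative, then $w_i \ge 1/2$ for some $i$.
The first then gives $\ell_i \ge 0$, and $\ell_i > 0$ in a strict run.

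Conversely, given a path, take at each step the first $\ell_i$ that satisfies the clause.
Set $\lambda_i = 1$ and $w_i = (1 + \ell_i)/2$, and set all unused entries to 0.
Each function above is then equal to $\ell_i/2$ or is at least $1/4$.
These choices depend only on $(z^k, z^{k+1})$, so they preserve periodicity. $\blacksquare$

\bigskip
The proof of Theorem \ref{thm:main} uses Theorem \ref{thm:upper}, which is proved independently below, and the following published results.
A configuration of a Turing machine is a control state together with an arbitrary two-sided infinite tape.
It is \textit{immortal} if the machine never halts from it.

\begin{itemize}
\item[(R1)] Deciding whether a Turing machine has an immortal configuration is $\Pi^0_1$-complete (Hooper \cite{Hooper}; see also \cite{KO}).
\item[(R2)] Some Turing machine has an immortal configuration but no computable one (Jeandel \cite{Jeandel}).
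\item[(R3)] Deciding whether a deterministic counter machine halts from zero counters is $\Sigma^0_1$-complete (Minsky \cite{Minsky}).
\item[(R4)] Deciding whether a primitive recursive tree of finite sequences of natural numbers has an infinite branch is $\Sigma^1_1$-complete.
Some such tree has an infinite branch but no hyperarithmetical one (Kleene; see \cite[Chapter 16]{Rogers}).
\item[(R5)] Every primitive recursive function is computed by a loop program, that is, a program built from assignments, increments and loops whose number of repetitions is fixed on entry (Meyer and Ritchie \cite{MR}).
\end{itemize}

\restate{Theorem \ref{thm:main}}{The three problems are $\Pi^0_1$-, $\Sigma^0_1$- and $\Sigma^1_1$-complete.}
By Theorem \ref{thm:upper}, $\mu^*$ can be computed to any accuracy.
Hence ``$\mu^* \ge 0$'' is in $\Pi^0_1$ and ``$\mu^* > 0$'' is in $\Sigma^0_1$.
Positivity of all gaps is an arithmetical condition on the schedule, so the third problem is in $\Sigma^1_1$.
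For hardness, we construct formulas and apply Lemmas \ref{lem:clause} and \ref{lem:sync}.

\medskip\noindent\textit{Part (1).}
Take a Turing machine with alphabet $\{0, \ldots, b-1\}$, and put $R = 2b$.
A number $X \in [0,1]$ has \textit{first digit} $a$ if $X \in [2a/R, (2a+1)/R]$.
These closed intervals are disjoint.
The map $X \mapsto RX - 2a$ removes the first digit, and $X \mapsto (X + 2a)/R$ prepends the digit $a$.
Repeated removal assigns to each $X$ a string of digits, which is finite if a number without a first digit is reached.
Every infinite string $a_0 a_1 \ldots$ occurs, namely for $X = \sum_j 2a_j R^{-j-1}$.

Let $z \in [0,1]^3$ consist of a rational code for the control state and two numbers for the two halves of the tape.
Once the control state and the two first digits are fixed, a step of the machine is an affine map of $z$.
Let $\Phi$ be the disjunction, over all non-halting choices of these three items, of the statement that $z$ matches them and that $z'$ is its image.
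This is a weak formula.

An immortal configuration gives a path of $\Phi$.
Conversely, take a path and pad all finite digit strings with zeros.
Each step of the path is then a step of the machine, so $z^0$ gives an immortal configuration.
Hardness follows from (R1).

If all rates in a successful schedule are computable reals, then so are the coordinates of $z^0$.
The padded digit string of a computable real is computable.
This is trivial when the string is finite, and otherwise it holds because the digit intervals are a positive distance apart.
The machine in (R2) therefore gives the required instance.

\medskip\noindent\textit{Counter machines.}
For parts (2) and (3), consider machines with finite control and counters $c_1, \ldots, c_h \in \mathbb N$.
A transition may increment a counter, decrement a positive counter, or confirm that a counter is zero.
It may also \textit{guess} an arbitrary new value for a counter, or \textit{reset} all counters to zero.

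Let $z = (X_0, X_1, \ldots, X_h, e)$.
Control states correspond to open subintervals of $(0,1)$ with disjoint closures.
The strict formula $\Phi$ requires $0 < 100e < X_i < 0.55$ for $1 \le i \le h$.
It also requires that, for some transition, $X_0$ and $X_0'$ lie in the intervals of its source and its destination, and that the following hold.
\begin{itemize}
\item For a reset, $X_i' > 0.45$ for all $i \ge 1$.
\item For any other transition, $e' < e/8$, and $|X_i' - 2^{-d_i} X_i| < e$ for each counter that is not guessed, where $d_i \in \{-1,0,1\}$ is its change.
\item In addition, a zero test of counter $i$ requires $X_i > 0.45$, and a decrement requires $X_i < 0.28$.
\end{itemize}
An infinite computation gives a path: take $X_i = 2^{-c_i - 1}$, and choose each $e$ small enough.

Conversely, every path follows an infinite computation from some configuration.
To see this, fix a counter and write $X^k$ for its coordinate at step $k$.
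Consider a maximal stretch of the path with no reset and no guess of this counter.
The ratios $\rho_k = e^k/X^k$ are below $1/100$.
Within the stretch, $X^{k+1} > 0.49 X^k$, and so $\rho_{k+1} < \rho_k/3$.
If the counter is to change by $d$ at step $k$, then
\begin{equation*}
X^{k+1} = 2^{-d} X^k (1 + \theta_k) \quad\text{with}\quad |\theta_k| < 2\rho_k \ .
\end{equation*}
Hence $\sum_k |\theta_k| < 0.03$ and $\sum_k |\log_2(1+\theta_k)| < 0.05$ over the stretch.

Put $v_k = \log_2(1/X^k) - 1$, which exceeds $-0.14$.
At the start of the stretch, let the counter value be an integer nearest to $v_k$.
It is non-negative, and it is 0 after a reset.
Afterwards, update it as the transitions prescribe.
It then stays within $0.55$ of $v_k$.
At a zero test, $|v_k| < 0.16$, so the counter is 0.
At a decrement, $v_k > 0.83$, so the counter is positive.
All transitions are therefore legal.

\medskip\noindent\textit{Part (2).}
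A periodic schedule has finitely many distinct gaps, so its margin is positive if all its gaps are.
Together with Theorem \ref{thm:upper}, this proves the stated equivalence.

Take a deterministic counter machine, and add a reset from its halting state to its initial state.
If the machine halts from zero counters, then $\Phi$ has a periodic path, because $e$ may return to its initial value at each reset.
The resulting strict run is periodic and so has a positive margin.
Thus $\mu^* > 0$.

If $\mu^* > 0$, a periodic schedule of positive margin gives a periodic path.
Since $e$ decreases at every step other than a reset, this path has infinitely many resets.
Between two consecutive ones, the machine runs from zero counters to its halting state.
Hardness follows from (R3).

For a given period, the gaps are rational functions of finitely many rates.
Whether they can all be positive is decidable by quantifier elimination over the reals \cite{BPR}.
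A computable bound on the least period would therefore decide whether $\mu^* > 0$, which is impossible.

\medskip\noindent\textit{Part (3).}
Given a primitive recursive tree $\mathcal T$, build a machine that repeats the following round:
\begin{enumerate}
\item Clear all counters except $c_1$, and guess $c_2$.
\item Test, preserving $c_2$, whether $c_2$ codes a node of $\mathcal T$ that is a child of the node coded by $c_1$. If not, halt.
\item Clear $c_1$, and move the content of $c_2$ into it one unit at a time.
\end{enumerate}
By (R5), the test can be written as a loop program.
Give each of its loops a private counter, and implement clearing and copying by counting down.
Every inner loop then has the form ``while $c > 0$, decrement $c$ and execute a body that leaves $c$ unchanged.''
By induction on the nesting depth, such code terminates from every entry point and for all counter values.

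An infinite computation from any configuration therefore starts infinitely many rounds.
From the first complete round on, the values of $c_1$ at the ends of rounds trace an infinite branch of $\mathcal T$.
Conversely, every infinite branch gives an infinite computation.
Hardness follows from (R4).

Finally, a successful schedule and the integer $t_0$ suffice to compute the sequence of control states.
Counting the repetitions in step 3 then yields the branch.
A hyperarithmetical schedule would thus give a hyperarithmetical branch, so the tree in (R4) provides the required instance. $\blacksquare$

\restate{Theorem \ref{thm:upper}}{Periodic schedules approximate the best margin.}
Take an integer $k \ge \Gamma_B \ln(8\Gamma_B/\varepsilon)$ within a constant factor of this bound, and put $\delta = \varepsilon/(8k\Gamma_B)$.
By Lemma \ref{lem:basic} (1), keeping only the first $k$ rewards changes each value by at most $\varepsilon/8$, and each gap by at most $\varepsilon/4$.
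The truncated gaps at time $t$ are fixed functions of $(\beta_{t+1}, \ldots, \beta_{t+k})$.

Round every rate down to the grid $\{\beta^-(1 + j\delta) : j \ge 0\} \cap I$, which has $N \le 1 + \beta^+/(\beta^-\delta)$ points.
A product of at most $k$ rates loses at most a fraction $k\delta$ of its value.
Each truncated gap therefore changes by at most $2k\delta\Gamma_B = \varepsilon/4$.

Form the graph whose vertices are the $N^k$ words of $k$ grid points, with an edge from each word to every word obtained by dropping its first entry and appending a new one.
The weight of a vertex is its least truncated gap.
Let $\hat\mu$ be the maximum, over simple cycles, of the least weight on the cycle.

Rounding a schedule of margin $\mu^*$ gives an infinite walk with all weights at least $\mu^* - \varepsilon/2$.
The walk contains a simple cycle, so $\hat\mu \ge \mu^* - \varepsilon/2$.
Conversely, the best cycle defines a schedule of period at most $N^k$ and margin at least $\hat\mu - \varepsilon/4$.
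Hence
\begin{equation}\label{eq:muhat}
\mu^* - \varepsilon/2 \le \hat\mu \le \mu^* + \varepsilon/4 \ ,
\end{equation}
and this schedule has margin at least $\mu^* - \varepsilon$.
Finally, $k \ln N = O(\Gamma_B \ln^2(\Gamma_B/\varepsilon))$. $\blacksquare$

\bigskip
Theorems \ref{thm:lower} and \ref{thm:pspace} need programs that are insensitive to small errors.
An \textit{integer system} is a list of inequalities $\ell(z,z') \ge 0$ on $z, z' \in \{0, \ldots, K-1\}^n$, where $K \ge 2$ and each $\ell$ is affine with integer coefficients and $\|\ell\| \le W$, for some $W \ge 1$.
Its paths are defined as for formulas.

\begin{lemma}\label{lem:int}
Every integer system has a program with $n$ registers and $\|A\| = O(K^2 W)$ with the following properties.
Rounding $K\lambda^k$ to the nearest integer vector turns every run into a path.
Every path gives a normalized run of margin $1/(10W)$.
\end{lemma}

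\noindent\textbf{Proof:}
Put $\delta = 1/(10W)$, $a = K\lambda$ and $b = Kw$.
For all $i$, all $0 \le j \le K-2$ and all $\ell$, the program contains
\begin{equation*}
\delta \pm (a_i - b_i) \ , \qquad K - 1 + \delta - a_i \ , \qquad (a_i - j)(b_i - j - 1) + \delta \ , \qquad \ell(a,a') + \tfrac12 \ .
\end{equation*}
For a path, the choice $a = b = z$ makes each of these at least $\delta$.

In any run, $a_i$ is within $4\delta$ of $\{0, \ldots, K-1\}$.
Otherwise, $a_i = j + \alpha$ with $0 \le j \le K-2$ and $4\delta < \alpha < 1 - 4\delta$.
Then $j + 1 - b_i \ge 1 - \alpha - \delta > \frac34(1-\alpha)$, and
\begin{equation*}
(a_i - j)(j + 1 - b_i) > \tfrac34\, \alpha(1-\alpha) > \tfrac32\, \delta \ ,
\end{equation*}
which violates the third constraint.
Rounding thus changes $\ell$ by at most $4\delta W = 0.4$.
The rounded value is an integer that is at least $-0.9$, so it is non-negative. $\blacksquare$

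\restate{Theorem \ref{thm:lower}}{A period of $\exp(H \ln^2(1/\varepsilon)/2000)$ can be necessary.}
Put $n = \lceil H \ln(1/\varepsilon)/100 \rceil$ and $K = \lceil \varepsilon^{-1/20} \rceil$.
Consider the integer system with digits $z_1, \ldots, z_n$, carries $v_1, \ldots, v_{n+1}$, and equations
\begin{equation*}
v_1 = 1 \ , \qquad z_i' = z_i + v_i - K v_{i+1} \quad (1 \le i \le n) \ .
\end{equation*}
Here $W = K+3$.
Ordinary counting in base $K$ gives a path.
Along every path, $\sum_i K^{i-1} z_i$ increases by 1 modulo $K^n$ at each step.

Apply Lemmas \ref{lem:int} and \ref{lem:sync}, so that $L = 2n+3$.
The resulting simple instance has $\Gamma_B \le 16H$ and $c_I \le 9H^2$.
Since $\gamma \ge e^{-2/H}$, we have $\gamma^{5L} = \Omega(\varepsilon^{1/5})$.
Therefore
\begin{equation*}
\mu^* = \Omega\Big( \frac{\varepsilon^{1/5}}{H^2 K^4 n^2} \Big) = \Omega\Big( \frac{\varepsilon^{2/5}}{H^4 \ln^2(1/\varepsilon)} \Big) \ .
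\end{equation*}
As $H \ge 2$ and $\varepsilon \le H^{-c_0}$, this is at least $\varepsilon$ when $c_0$ is large enough.

Suppose that a schedule makes the target optimal and eventually has period $P$.
The run in Lemma \ref{lem:sync} (1) then eventually has period $P$, and so does the rounded path.
Hence $K^n$ divides $P$, and $\ln P \ge n \ln K \ge H \ln^2(1/\varepsilon)/2000$. $\blacksquare$

\restate{Theorem \ref{thm:pspace}}{The problem with a prescribed margin is PSPACE-complete.}
We may assume $\varepsilon \le 1/2$.
By Inequality \eqref{eq:muhat}, it suffices to test whether the graph in the proof of Theorem \ref{thm:upper} has a cycle with all weights at least $\varepsilon/2$.
Each vertex has polynomially many bits, and its weight is computable in polynomial time by backward induction.
A cycle can be guessed one vertex at a time, so the test is in PSPACE by Savitch's theorem.

For hardness, take a deterministic polynomial-space machine and an input.
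Attach a step counter with polynomially many bits that does not overflow during the actual computation.
Let the successor of an accepting configuration be the initial configuration with counter 0.
Let rejecting, malformed and overflowing configurations have no successor.
Every infinite path passes through accepting configurations infinitely often, so an infinite path exists exactly when the input is accepted.

The successor map is computed by a circuit of polynomial size.
Including its gate values among the variables turns it into clauses of at most three literals.
This is an integer system with $K = 2$, $W = 5$ and polynomially many variables $n \ge 2$.
Apply Lemmas \ref{lem:int} and \ref{lem:sync} with $\gamma = 1 - 1/n$ and $I = [1/2, 3/4]$, so that $\Gamma_B = O(n)$.
If the input is accepted, then $\mu^* = \Omega(n^{-2})$.
Otherwise there is no run, and $\mu^* < 0$ by Lemma \ref{lem:basic} (3). $\blacksquare$

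\restate{Theorem \ref{thm:avoid}}{Avoiding forbidden actions is $\Pi^0_1$-hard for $|D| = 1$ and for $D = S$.}
For $t \ge 1$, put $u_0(t) = 1$.
For $1 \le j \le 10$, put $u_j(t) = \beta_{t+j}$ in the case $|D| = 1$, and $u_j(t) = \beta_{t+1} \cdots \beta_{t+j}$ in the case $D = S$.
In the first case, we use the auxiliary states $o$ and $m_1[j]$ from the proof of Lemma \ref{lem:window}, whose entry costs span the linear forms in $u(t)$.
In the second case, we use the states $o[j]$, now all marked, for which $C_t(o[j]) = \beta_t (u_0(t) + \cdots + u_j(t))$.
In both cases, every linear form in $u(t)$ is a fixed combination of entry costs, up to a positive factor common to all forms.

Consider a clause stating that one of several such forms, with combinations $\sum_s c_{i,s} C_t(s)$, is non-negative.
Add a state with a forbidden action that leads uniformly to the auxiliary states and the goal.
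For each $i$, give this state an allowed action, obtained from the forbidden one by moving probability $\eta c_{i,s}$ from each $s$ to the goal.
For small $\eta > 0$, these are probability distributions.
By Equation \eqref{eq:rec}, some allowed action is optimal at time $t-1$ exactly when the clause holds at time $t$.
We can therefore impose, for all $t \ge 1$, any condition built with ``and'' and ``or'' from non-strict linear inequalities in $u(t)$.
Comparisons of $\beta_{t+j}$ with a constant are such inequalities in both cases.

Let $\Phi$ be the weak formula on $[0,1]^3$ from the proof of Theorem \ref{thm:main} (1).
Define reference rates $b_1 = \beta^- + 3\Delta/4$ and $b_2 = \cdots = b_5 = \beta^- + \Delta/4$.
For $j \le 5$, let $\bar u_j$ be the value of $u_j(t)$ when $(\beta_{t+1}, \ldots, \beta_{t+5}) = (b_1, \ldots, b_5)$.
For a small rational $\eta' > 0$, put
\begin{equation*}
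z_i(t) = \big(u_{1+i}(t) - \bar u_{1+i}\big)/\eta' \qquad (i = 1,2,3) \ .
\end{equation*}
Whenever $u_5(t) = \bar u_5$, the vector $z(t+5)$ is given by fixed linear forms in $u(t)$.
We impose two conditions for every $t$:
\begin{itemize}
\item[(i)] $\beta_{t+j} \ge b_1$ for some $1 \le j \le 5$.
\item[(ii)] Either $\beta_{t+1} \le \beta^- + \Delta/2$, or all of $u_5(t) = \bar u_5$, $\beta_{t+6} \ge b_1$ and $\Phi(z(t), z(t+5))$ hold.
\end{itemize}
If a schedule satisfies both, then (i) gives a time $t_0$ with $\beta_{t_0+1} \ge b_1$.
By (ii) and induction, $(z(t_0 + 5k))_{k \ge 0}$ is a path of $\Phi$.

Conversely, take a path $(z^k)$.
For $t = 1 + 5k$, choose $\beta_{t+1}, \ldots, \beta_{t+5}$ so that $u_1(t) = \bar u_1$, $z(t) = z^k$ and $u_5(t) = \bar u_5$, and let $\beta_1 \in I$ be arbitrary.
If $\eta'$ is small enough in terms of $I$, these rates lie within $\Delta/8$ of the reference rates.
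They then belong to $I$ and satisfy (i) and (ii).
Hardness follows from (R1). $\blacksquare$

\end{document}
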